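# The Limits of Strongest Interpolation in Extensions of Presburger Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantifier-free Presburger arithmetic with uninterpreted predicates becomes closed under Craig interpolation when guarded quantifiers are added (the logic PAID+UP). We determine how far this result extends to *strongest*, or uniform, interpolants, which are known not to exist in general. Deciding whether a formula has one is $\Sigma^0_2$-complete, already for two literals of one unary predicate. The problem is coNEXPTIME-complete if every shared predicate occurs with a single polarity. We then consider extensions of the logic over the standard integers that are closed under Boolean connectives and substitution. The least one with uniform interpolants for local constants is full first-order logic. With local predicates, every such extension with uniform interpolants contains all $\Sigma^1_2$ formulae, and whether it must contain all of second-order arithmetic is independent of ZFC.

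## 1 Introduction

A *Craig interpolant* for an unsatisfiable conjunction $A \wedge B$ is a consequence of $A$ that contradicts $B$ and mentions only symbols common to both. There are usually many, and they differ in logical strength. A strongest interpolant depends only on $A$ and the common symbols. In verification it is the most precise summary of $A$ that the assertion language offers, and it can be reused for every $B$. It is also called a *uniform interpolant* or *cover* [2, 3].

Brillout, Kroening, Rümmer and Wahl [1] showed that quantifier-free Presburger arithmetic with uninterpreted predicates, PA+UP, lacks Craig interpolation. They repaired it at almost no cost: guarded quantifiers, which amount to division by integer literals, give a decidable logic PAID+UP that is closed under interpolation. For their counterexample, the repair even supplies the strongest interpolant. Calvanese et al. [2] later found a formula for which it does not.

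This leaves two ways of improving the closure theorem of [1]. One could compute strongest interpolants whenever they exist, or enlarge the logic once more until they always do. The purpose of this paper is to prove tight lower bounds for both.

We first show that the existence of a strongest interpolant is $\Sigma^0_2$-complete, even for formulae
$$R(c,d,y) \wedge p(c) \wedge \neg p(d)$$
with $R$ quantifier-free and purely arithmetical. Strongest interpolants cannot be computed even under the promise that they exist. The problem remains $\Sigma^0_2$-complete for conjunctions of literals and for uninterpreted functions. Two opposite literals are necessary: if each shared predicate has one polarity, the problem is coNEXPTIME-complete.

Our second contribution concerns larger logics over the integers. We give one formula whose uniform interpolant cannot be added to PA+UP without losing every complete calculus. Among logics closed under Boolean connectives and substitution, uniform interpolation for local constants is equivalent to closure under unrestricted quantifiers. For local predicates it forces all $\Sigma^1_2$ formulae into the logic. It forces all of second-order arithmetic if $V=L$, but not all $\Sigma^1_3$ formulae after one Cohen real is added to $L$.

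In summary, guarded quantifiers suffice for Craig interpolation, but among these logics nothing short of full quantification suffices for its uniform version.

## 2 Background

### 2.1 Presburger Arithmetic with Guarded Quantifiers

We use the logics of [1], always interpreted over $\mathbb Z$. PA consists of the Boolean combinations of linear equations, linear inequalities and divisibility atoms $\alpha \mid t$ over constant symbols. QPA allows arbitrary quantifiers and admits effective quantifier elimination. PAID allows only the *guarded* quantifiers
$$\exists x.\,(\alpha x+t=0\wedge\phi), \qquad \forall x.\,(\alpha x+t\neq 0\vee\phi),$$
where $\alpha$ is a positive integer and $x$ does not occur in $t$. The suffixes +UP and +UF add uninterpreted predicates and functions. We write $\Rightarrow$ for entailment.

Guarded quantifiers can be removed, outermost first, by replacing $x$ with a fresh constant $c$ and adding the top-level conjunct $0\le\alpha c+t<\alpha$. Entailment in PAID+UP and PAID+UF is therefore decidable, and input formulae may be assumed quantifier-free.

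**Theorem 1 ([1, Cor. 7]).** *Every unsatisfiable conjunction of two PAID+UP formulae has a PAID+UP interpolant.*

A *cell* is an atom $p(\bar a)$ whose arguments are integers. A structure for a finite vocabulary $S$ of constants and predicates is a pair $(\bar b,P)$, where $\bar b$ lists the values of the constants and $P$ is the set of true cells. For a single unary predicate we regard $P$ as a subset of $\mathbb Z$.

**Lemma 2 (Locality).** *For fixed values of the constants, a PAID+UP formula with $N$ occurrences of predicates depends on at most $N$ cells.*

*Proof.* A guard has at most one solution, and that solution does not depend on $P$. So each occurrence of a predicate is evaluated at no more than one cell. □

### 2.2 Strongest Interpolants

Fix a PA+UP formula $A$ and a vocabulary $S$ of *shared* symbols. The other symbols of $A$ are *local*. An *$S$-consequence* of $A$ is a PAID+UP formula over $S$ that $A$ implies. A *strongest interpolant* of $A$ is an $S$-consequence that implies all others.

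The name is justified as follows. Suppose that $A\wedge B$ is unsatisfiable with common symbols $S$, and let $I$ be an interpolant. For every $S$-consequence $J$, the formula $I\wedge J$ is again an interpolant. Hence an interpolant implies all other interpolants exactly if it implies all $S$-consequences.

We write $W_e$ for the $e$-th recursively enumerable set. Finiteness of $W_e$ is $\Sigma^0_2$-complete, and emptiness is $\Pi^0_1$-complete [4].

## 3 Strongest Interpolants for Uninterpreted Predicates

### 3.1 Limit and Width of a Formula

The *limit* $\lim A$ is the class of $S$-structures that satisfy all $S$-consequences of $A$. It contains the $S$-reduct of every model of $A$. A PAID+UP formula over $S$ is a strongest interpolant exactly if it defines $\lim A$.

**Lemma 3.** *A structure $(\bar b,P)$ lies in $\lim A$ iff, for every finite set $F$ of cells, some model of $A$ gives the shared constants the values $\bar b$ and agrees with $P$ on $F$.*

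*Proof.* Suppose that the condition holds. Given an $S$-consequence, let $F$ be the cells on which it depends at $\bar b$ (Lem. 2). It is true in the model for $F$, and hence in $(\bar b,P)$. If the condition fails for some $F$, negate the conjunction of literals that describes $\bar b$ and the restriction of $P$ to $F$. This gives an $S$-consequence that is false in $(\bar b,P)$. □

A cell is *relevant at $\bar b$* if, for some $P$, flipping that cell changes whether $(\bar b,P)\in\lim A$. The *width* of $A$ at $\bar b$ is the number of relevant cells.

*Example 4.* Let $S=\{p,y\}$. The formula $2c=y\wedge p(c)$ from [1] has width at most 1. The formula $y\le c\wedge p(c)$ has width 0: since $c$ can avoid any finite set, its strongest interpolant is *true*. The formula $0\le c<y\wedge p(c)$ has width $b$ at every $b\geq0$, so by Lem. 2 it has no strongest interpolant. This last formula is essentially the counterexample of [2]. □

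Unbounded width is the only obstacle.

**Theorem 5.** *A PA+UP formula has a strongest interpolant iff its width is bounded independently of the values of the shared constants.*

Necessity follows from Lem. 2. Sufficiency is derived from Thm. 1 in Appendix A.

### 3.2 Two Literals of Opposite Polarity

The formula $R(c,d,y)\wedge p(c)\wedge\neg p(d)$ says that $p$ is not closed under the edge relation $R$. We let these edges follow a computation up to the bound $y$. The computation is encoded in the manner of Minsky and Conway [5, 6].

**Lemma 6.** *There are an integer $m\ge2$ and a QPA-definable function $g$ on the integers $\ge m$, with $g(c)>c$, that have the following property. Call a number* marked *if it is congruent to 1 modulo $m$, and let $n_e=m2^e$. Then the orbit $n_e,\,g(n_e),\,g(g(n_e)),\dots$ contains exactly $|W_e|$ marked numbers.*

*Proof.* Take a non-halting counter machine with instructions $0,\dots,m-1$ and counters $1,\dots,k$ that behaves as follows. Started at instruction 0, with $e$ in counter 1 and zero in the others, it enumerates $W_e$ and executes instruction 1 once per element.

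Let $\pi_1=2<\dots<\pi_k$ be primes, and let $\rho>2\pi_k$ be another prime. Write $c=mw+q$ with $w\ge1$ and $0\le q<m$.

- If instruction $q$ increments counter $j$ and jumps to $q'$, put $g(c)=m\rho\pi_jw+q'$.
- Otherwise, instruction $q$ decrements counter $j$ and jumps to $q'$, unless the counter is zero, in which case it jumps to $q''$. Put $g(c)=m\rho w/\pi_j+q'$ if $\pi_j\mid w$, and $g(c)=m\rho w+q''$ if not.

Along the orbit, $q$ is the current instruction and the exponent of $\pi_j$ in $w$ is the value of counter $j$. The function $g$ is affine on each of finitely many residue classes, so it is definable. It at least doubles $w$, so $g(c)>c$. □

Let $H(c,d,y)$ be a PA formula equivalent to
$$m\le c\le y\ \wedge\ \neg(c=y\wedge m\mid y-1)\ \wedge\ \big(d=g(c)\le y\ \vee\ (d=0\wedge g(c)>y)\big).$$
Thus $H$ has an edge from $c$ to $g(c)$, redirected to 0 if it would pass $y$. If $y$ is marked, there is no edge from $y$. With $c,d$ local, define
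$$A^*\ =\ \big(y<z\ \vee\ d=z\ \vee\ c=0\ \vee\ H(c,d,y)\big)\wedge p(c)\wedge\neg p(d). \tag{1}$$

**Lemma 7.** *Give $z$ a value $n\ge m$, with orbit $c_0=n<c_1<\cdots$, and give $y$ a value $b$.*

*(i) If $b$ is not a marked element of the orbit, then every $P$ is in the limit of $A^*$. Moreover, every $P$ with $n\in P$ and $0\notin P$ expands to a model of $A^*$.*

*(ii) If $b=c_t$ is marked, then $\{c_0,\dots,c_t\}$ is outside the limit, but deleting any one of its elements gives a set in the limit. The width at these values is finite.*

*Proof.* If $b<n$, the arithmetical part of (1) is true. Every $P$ other than $\emptyset$ and $\mathbb Z$ then expands to a model, and (i) follows from Lem. 3.

Let $b\ge n$, and consider the condition
$$n\in P,\qquad 0\notin P,\qquad\text{no edge of } H(\cdot,\cdot,b)\text{ leads out of }P. \tag{2}$$
We claim that the limit consists of the sets violating (2). A set satisfying (2) does not expand to a model. Since (2) mentions finitely many cells, such a set is outside the limit by Lem. 3.

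Conversely, let $P$ violate (2), and let $F$ be finite. If $n\notin P$, take $d=n$ and add to $P$ some $c\notin F\cup\{n\}$. If $0\in P$, take $c=0$ and make $p$ false at some $d\notin F\cup\{0\}$. If an edge leads out of $P$, take its endpoints. Each case gives a model that agrees with $P$ on $F$. This proves the claim, and with it the finiteness of the width.

Let $c_t$ be the last element of the orbit that is at most $b$. There are edges $c_0\to\dots\to c_t$. In case (i) there is also an edge $c_t\to0$. So an edge leads out of every set that contains $n$ and omits 0, which proves (i). In case (ii) there is no edge from $c_t$, and each earlier $c_i$ has exactly one outgoing edge. Hence $\{c_0,\dots,c_t\}$ satisfies (2), while none of its proper subsets does. □

**Theorem 8.** *It is $\Sigma^0_2$-complete to decide whether a PA+UP formula has a strongest interpolant. Hardness holds for $S=\{p,y\}$ and formulae $R(c,d,y)\wedge p(c)\wedge\neg p(d)$ with $R$ in PA.*

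*Proof.* The property says that some $S$-consequence implies every $S$-consequence. Entailment is decidable, so the property is $\Sigma^0_2$.

For hardness, let $A_e$ be $A^*$ with $n_e$ substituted for $z$. By Lem. 7, the width of $A_e$ is zero except at the marked elements $c_t$ of the orbit, where it is finite and at least $t+1$. It is therefore bounded iff $W_e$ is finite. Now apply Thm. 5. □

The theorem also applies to interpolation problems with two satisfiable sides: take $y\geq 0\wedge A_e$ and $y<0\wedge p(0)$.

**Corollary 9.** *For the formulae of Thm. 8:*

*(i) It is $\Pi^0_1$-complete to decide whether a given $S$-consequence is strongest.*

*(ii) No algorithm returns a strongest interpolant on every input that has one, even if it may behave arbitrarily on other inputs.*

*(iii) No function of the input length that is computable with an oracle for the halting problem bounds the length of a shortest strongest interpolant, where one exists.*

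*Proof.* The property in (i) is $\Pi^0_1$ by definition. By Lem. 7, *true* is a strongest interpolant of $A_e$ iff $W_e=\emptyset$.

For (ii), given a program, compute $e$ such that $W_e=\{0\}$ if the program halts and $W_e=\emptyset$ otherwise. In both cases $A_e$ has a strongest interpolant, and testing it for validity would decide halting.

A bound as in (iii) would leave finitely many candidates, each of which the oracle can check by (i). The oracle would then decide a $\Sigma^0_2$-complete problem. □

### 3.3 Conjunctions of Literals and Uninterpreted Functions

Algorithms for covers usually work on conjunctions of literals [2]. Theorem 8 does not settle this case, because a disjunction may have a strongest interpolant although its disjuncts do not. Appendix B gives a different encoding, in which all computation steps have the same linear shape.

**Theorem 10.** *The problem remains $\Sigma^0_2$-complete for $S=\{p,y\}$ and conjunctions of linear equations, linear inequalities and five literals of the unary predicate $p$.*

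**Corollary 11.** *Theorems 8 and 10 also hold when $p(t)$ is replaced by $f(t)\le0$, for a shared function $f$, and strongest interpolants are sought in PAID+UF.*

*Proof.* The upper bound is unchanged. In a given structure, evaluating a PAID+UF formula with $N$ function applications reads at most $N$ function values. Changing other values does not affect the result. The proof of Lem. 3 therefore carries over, and the new limit consists of the pairs $(b,f)$ such that $(b,\{a: f(a)\le0\})$ lies in the old one.

If $W_e$ is finite, the translation of the old strongest interpolant defines the new limit. If $W_e$ is infinite, both reductions provide, for every $N$, a structure outside the limit in which each of more than $N$ single changes leads into the limit. No formula with $N$ applications reads all of these values. □

### 3.4 Predicates of a Single Polarity

Call $A$ *unipolar* if, in its negation normal form, no shared predicate occurs both negated and unnegated. Local predicates and the arities of predicates are unrestricted.

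**Theorem 12.** *It is coNEXPTIME-complete to decide whether a unipolar PA+UP formula has a strongest interpolant. Hardness holds with a single occurrence of a unary predicate.*

The two opposite literals in Thm. 8 are thus the least that can cause undecidability. Intuitively, the limit of a unipolar formula is a monotone disjunctive normal form. Its relevant cells are those of the minimal disjuncts, and these are definable in QPA. The proof is in Appendix C.

## 4 Uniform Interpolation in Larger Logics

### 4.1 Adding a Single Interpolant

We now allow interpolants outside PAID+UP. Whatever the language, a uniform interpolant of $A^*$ must follow from $A^*$ and imply all of its $S$-consequences. These two requirements already exclude complete calculi.

**Theorem 13.** *Let $J$ be any class of $\{p,y,z\}$-structures that contains the reducts of the models of $A^*$ and is contained in $\lim A^*$. Then the set of PA+UP formulae that imply $J$ is not recursively enumerable.*

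*Proof.* Consider $z=n_e\wedge p(z)\wedge\neg p(0)$. If $W_e=\emptyset$, this formula implies $J$ by Lem. 7(i). Otherwise, by Lem. 7(ii), it has a model outside $\lim A^*$. □

### 4.2 Eliminating Local Constants

To measure the expressive power needed, we use an abstract notion of logic, similar to that of [7]. A *logic* $\mathcal L$ assigns to each finite vocabulary $S$ of constants and predicates a set of classes of $S$-structures over $\mathbb Z$. These classes are called *$\mathcal L$-formulae over $S$*. We require three properties.

1. PA+UP formulae are $\mathcal L$-formulae, and a formula over $S$ is also a formula over every larger vocabulary.
2. $\mathcal L$ is closed under negation and conjunction.
3. $\mathcal L$ is closed under substitution. Let $\phi$ be a formula over $S$. Interpret each constant of $S$ by a linear term over $S'$, and each $n$-ary predicate of $S$ by an $\mathcal L$-formula over $S'$ and $n$ fresh constants that serve as its arguments. Then the $S'$-structures whose induced $S$-structure satisfies $\phi$ form an $\mathcal L$-formula.

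PA+UP, PAID+UP and QPA+UP are logics. No effective syntax is assumed.

Let $\phi$ be a formula over a disjoint union $S\cup U$. A *uniform interpolant of $\phi$ eliminating $U$* is an $\mathcal L$-formula $J$ over $S$ such that $\phi\Rightarrow J$, and such that $J$ implies every $\mathcal L$-consequence of $\phi$ whose vocabulary is disjoint from $U$. The logic has *uniform interpolation* if such a $J$ always exists. It has *uniform interpolation for constants* if $J$ exists whenever $U$ consists of constants.

As $y\le c\wedge p(c)$ in Example 4 shows, $J$ can be strictly weaker than $\exists U.\,\phi$. The next proof cancels the difference by using one interpolant twice.

**Theorem 14.** *A logic has uniform interpolation for constants iff it is closed under first-order quantification. In particular, QPA+UP is the least logic with this property.*

*Proof.* If $\exists\bar c.\,\phi$ belongs to the logic, it is a uniform interpolant.

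For the converse, let $\beta(p,y)$ be a uniform interpolant of $0\le c<y\wedge p(c)$ eliminating $c$. It implies $y=b\to\bigvee_{0\le i<b}p(i)$ for every integer $b$. Hence it is equivalent to $\exists x.\,(0\le x<y\wedge p(x))$.

Next let $E(p)$ be a uniform interpolant, eliminating $c$, of
$$c\ge0\ \wedge\ 2\mid c\ \wedge\ p(c)\ \wedge\ \neg\beta(p,c).$$
Suppose that $P\subseteq\mathbb N$ has least element $n$. If $n$ is even, then $E(P)$ holds. If $n$ is odd, then $E(P)$ fails, because $E$ implies $p(n)\to\bigvee_{0\le i<n}p(i)$. We make no claim about $E(\emptyset)$.

Given an $\mathcal L$-formula $\phi(x)$, put
$$P_0=\{x\ge0:\phi(x)\vee\phi(-x)\},\qquad P_1=\{x+1:x\in P_0\}.$$
Both sets are defined by $\mathcal L$-formulae. If $\phi$ has no witness, they are both empty. Otherwise their least elements have opposite parity. Therefore $\exists x.\,\phi(x)$ is equivalent to the $\mathcal L$-formula $\neg\big(E(P_0)\leftrightarrow E(P_1)\big)$. □

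### 4.3 Eliminating Local Predicates

Let SPA be the extension of QPA+UP by quantifiers over predicates of all arities. It defines multiplication, so it is second-order arithmetic. It has uniform interpolation, since it contains $\exists U.\,\phi$. By analogy with Thm. 14, one expects SPA to be the least such logic.

As usual, *arithmetical* formulae are first-order in $+$, $\times$, $\le$ and the uninterpreted symbols. A $\Sigma^1_n$ formula has $n$ alternating predicate quantifiers, starting with $\exists$, in front of an arithmetical formula. Its negation is $\Pi^1_n$. We write $L$ for the constructible universe.

**Theorem 15.**

*(i) Every logic with uniform interpolation contains all $\Sigma^1_2$ formulae.*

*(ii) If $V=L$, every logic with uniform interpolation contains SPA.*

*(iii) If $V=L[r]$ for a real $r$ that is Cohen-generic over $L$, some logic with uniform interpolation omits a $\Sigma^1_3$ formula.*

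**Corollary 16.** *If ZFC is consistent, it neither proves nor refutes that SPA is the least logic with uniform interpolation.*

We prove (i) and (ii) here, and (iii) in Appendix D. Fix a logic $\mathcal L$ with uniform interpolation. By Thm. 14 it is closed under first-order quantifiers.

**Lemma 17.** *The statement that a binary predicate $\preceq$ well-orders its field is an $\mathcal L$-formula.*

*Proof.* Let $\mathit{Lin}$ state that $\preceq$ is a reflexive linear order of its field, which may be empty. Let $\phi$ state $\mathit{Lin}$ and that $q$ is a non-empty subset of the field without a least element. Let $J(\preceq)$ be a uniform interpolant of $\phi$ eliminating $q$. Then $J$ holds of every ill-founded linear order.

Write $\preceq_a$ for the restriction of $\preceq$ to the elements strictly below $a$. In a model of $\phi$, the order $\preceq_a$ is ill-founded for each $a\in q$. So $\phi$ implies the $\mathcal L$-formula $\exists a.\,(a\preceq a\wedge J(\preceq_a))$, and by uniformity
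$$J(\preceq)\ \Rightarrow\ \exists a.\,\big(a\preceq a\wedge J(\preceq_a)\big).$$
If some well-order satisfied $J$, one of least order type would contradict this implication. Hence $\mathit{Lin}\wedge\neg J$ defines the well-orders. □

The second lemma is the standard derivation of Beth definability from interpolation.

**Lemma 18.** *Let $\theta$ be an $\mathcal L$-formula over $S\cup U$, and let $q\in U$ be a predicate. Suppose that any two models of $\theta$ with the same $S$-reduct agree on $q$. Then some $\mathcal L$-formula $\psi(\bar x)$ over $S$ and fresh constants $\bar x$ defines $q$ in every model of $\theta$.*

*Proof.* Let $\psi$ be a uniform interpolant of $\theta\wedge q(\bar x)$ eliminating $U$. Obtain $\theta'$ and $q'$ by renaming $U$. By assumption, $\theta\wedge q(\bar x)$ implies $\theta'\to q'(\bar x)$, so $\psi$ does too. Renaming back gives $\theta\Rightarrow(\psi\leftrightarrow q(\bar x))$. □

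We use three classical facts [8, 9].

- *Normal form.* For every $\Pi^1_1$ formula there is an arithmetically defined linear order that is a well-order in exactly the structures satisfying the formula.
- *Kondô–Addison uniformisation.* For every $\Pi^1_1$ formula $\phi(q)$ there is a $\Pi^1_1$ formula $\theta(q)$ that implies $\phi(q)$ and has exactly one solution $q$ whenever $\phi$ has a solution.
- *Good well-orders.* If $V=L$, the predicates of each arity carry a well-order $\le_L$ with countable initial segments for which the following relation is $\Sigma^1_2$:
$$\mathit{Seg}(q,w)\quad\text{iff}\quad\{w_i:i\in\mathbb Z\}=\{q':q'\le_Lq\}.$$
Here $w_i=\{\bar x:w(i,\bar x)\}$.

*Proof of Theorem 15(i).* The graph of multiplication is the only solution $q$ of the QPA+UP formula
$$\forall x,y,z.\ \big(q(x,0,z)\leftrightarrow z=0\big)\wedge\big(q(x,y+1,z+x)\leftrightarrow q(x,y,z)\big).$$
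By Lem. 18, $\mathcal L$ defines multiplication, and so contains all arithmetical formulae. By Lem. 17, substitution and the normal form, it contains all $\Pi^1_1$ formulae.

Now let $\phi(q)$ be $\Pi^1_1$. Apply Lem. 18 to its uniformisation $\theta$, obtaining $\psi$. Whenever $\phi$ has a solution, $\psi$ defines one. Hence $\exists q.\,\phi(q)$ is equivalent to the substitution instance $\phi(\psi)$, which is in $\mathcal L$. □

*Proof of Theorem 15(ii).* Let $\phi(q)$ be any $\mathcal L$-formula. By (i),
$$\theta\ =\ \phi(q)\wedge\mathit{Seg}(q,w)\wedge\forall i.\,\big(\phi(w_i)\to w_i=q\big)$$
is an $\mathcal L$-formula. It holds for some $w$ exactly if $q$ is the $\le_L$-least solution of $\phi$. Lemma 18, with $U=\{q,w\}$, yields $\psi$ such that $\exists q.\,\phi(q)$ is equivalent to $\phi(\psi)$. Thus $\mathcal L$ is closed under predicate quantifiers. □

## 5 Related Work and Conclusion

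**Related work.** Gulwani and Musuvathi [3] study covers and their combination. Calvanese et al. [2] give a combination algorithm for convex theories. They also show that covers can fail to exist for integer arithmetic with uninterpreted functions, which is the closest earlier result. Ghilardi et al. [10] prove a corresponding failure for arrays with a maxdiff operator. These counterexamples concern individual formulae. We know of no earlier bound on the existence problem for Presburger arithmetic with uninterpreted symbols. In the description logic $\mathcal{ALC}$, the analogous problem is decidable [11].

Downey [12], Halpern [13] and Horbach et al. [14] prove undecidability results for quantified Presburger arithmetic with unary predicates, and our machine encodings belong to that tradition. Their results concern the truth of quantified formulae. Theorem 8 concerns the quantifier-free consequences of a formula, each of which can be recognised effectively. Through Thm. 5, it resembles the undecidability of boundedness for Datalog [15].

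Haase et al. [16] eliminate a block of Presburger quantifiers in exponential time and derive several coNEXPTIME-completeness results from this. Appendix C follows their scheme after reducing the problem to arithmetic.

Ten Cate and Comer [7] determine least extensions with Craig interpolation for several fragments of first-order logic. Section 4 asks their question for uniform interpolation over the integers. Benedikt et al. [17] use the fact that uniform interpolants are exact on finite structures, which is also the idea behind $\beta$ in Thm. 14. The formula $E$ and Lem. 17 deal with infinite witnesses and ranges, where that argument is unavailable. Set-theoretic hypotheses, including $V=L$, have a long history in abstract model theory [18].

**Conclusion.** Strongest PAID+UP interpolants can be neither detected nor computed in general, although their existence is decidable for unipolar formulae. Among logics closed under Boolean connectives and substitution, supplying them for local constants takes exactly first-order logic. For local predicates it takes at least $\Sigma^1_2$, and ZFC cannot raise this bound to $\Sigma^1_3$. We leave open whether the existence problem is decidable for conjunctions of literals with two to four predicate literals of mixed polarity.

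## References

1. A. Brillout, D. Kroening, P. Rümmer, T. Wahl. Beyond quantifier-free interpolation in extensions of Presburger arithmetic. VMCAI 2011. Extended report: arXiv:1011.1036.
2. D. Calvanese, S. Ghilardi, A. Gianola, M. Montali, A. Rivkin. Combined covers and Beth definability. IJCAR 2020. arXiv:1911.07774.
3. S. Gulwani, M. Musuvathi. Cover algorithms and their combination. ESOP 2008.
4. R. Soare. *Recursively Enumerable Sets and Degrees.* Springer, 1987.
5. M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.
6. J. H. Conway. Unpredictable iterations. Number Theory Conference, Boulder, 1972.
7. B. ten Cate, J. Comer. Craig interpolation for decidable first-order fragments. FoSSaCS 2024. arXiv:2310.08689.
8. Y. Moschovakis. *Descriptive Set Theory*, 2nd ed. AMS, 2009.
9. T. Jech. *Set Theory*, 3rd ed. Springer, 2003.
10. S. Ghilardi, A. Gianola, D. Kapur. Interpolation and amalgamation for arrays with MaxDiff. FoSSaCS 2021. arXiv:2010.07082.
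11. C. Lutz, F. Wolter. Foundations for uniform interpolation and forgetting in expressive description logics. IJCAI 2011.
12. P. Downey. Undecidability of Presburger arithmetic with a single monadic predicate letter. Technical report, Harvard University, 1972.
13. J. Halpern. Presburger arithmetic with unary predicates is $\Pi^1_1$ complete. *J. Symb. Logic* 56, 1991.
14. M. Horbach, M. Voigt, C. Weidenbach. The universal fragment of Presburger arithmetic with unary uninterpreted predicates is undecidable. arXiv:1703.01212.
15. H. Gaifman, H. Mairson, Y. Sagiv, M. Vardi. Undecidable optimization problems for database logic programs. *J. ACM* 40, 1993.
16. C. Haase, S. N. Krishna, K. Madnani, O. S. Mishra, G. Zetzsche. An efficient quantifier elimination procedure for Presburger arithmetic. ICALP 2024. arXiv:2405.01183.
17. M. Benedikt, P. Bourhis, M. Vanden Boom. Definability and interpolation within decidable fixpoint logics. arXiv:1705.01823.
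18. J. Väänänen. Set-theoretic definability of logics. In *Model-Theoretic Logics*, Springer, 1985.
19. E. Grädel. Dominoes and the complexity of subclasses of logical theories. *Ann. Pure Appl. Logic* 43, 1989.
20. A. Schrijver. *Theory of Linear and Integer Programming.* Wiley, 1986.

## A Theorem 5: Bounded Width Suffices

Suppose that the width of $A$ is at most $N$ everywhere.

At each $\bar b$, membership in the limit depends only on the relevant cells. Indeed, let $(\bar b,P)\in\lim A$, and let $P'$ agree with $P$ on these cells. For any finite $F$, we can make $P$ agree with $P'$ on $F$ by finitely many flips of irrelevant cells, without leaving the limit. By Lem. 3, some model of $A$ with shared constants $\bar b$ then agrees with $P'$ on $F$. Hence $(\bar b,P')\in\lim A$.

Call a set of at most $N$ cells and negated cells a *pattern*. A pattern $\sigma$ *refutes* $A$ at $\bar b$ if no model of $A$ with shared constants $\bar b$ satisfies $\sigma$. We claim:

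(a) $(\bar b,P)\notin\lim A$ iff $P$ satisfies a refuting pattern.

(b) $(\bar b,P)\in\lim A$ iff $P$ satisfies a pattern $\tau$ such that $\sigma\cup\tau$ is contradictory for every refuting pattern $\sigma$.

From right to left, (a) follows from Lem. 3. From left to right, the pattern that describes $P$ on the relevant cells is refuting.

In (b), from left to right, take that same pattern as $\tau$. A set satisfying $\sigma\cup\tau$ would lie in the limit because of $\tau$, and outside it because of $\sigma$. From right to left, $P$ satisfies no refuting pattern, so (a) applies.

There are finitely many choices for the predicates and signs in a pattern. For each choice, being refuting is a QPA condition on $\bar b$ and the arguments of the cells. To see this, apply Ackermann's reduction to $A\wedge\sigma$: replace each predicate atom by $e=0$ for a fresh constant $e$, and require equal constants for atoms with the same predicate and equal arguments. Then state that no values of the local and fresh constants satisfy the result. The condition on $\tau$ in (b) is consequently in QPA too.

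By quantifier elimination, the right-hand sides of (b) and (a) have the forms $\exists\bar x.\,C^+$ and $\exists\bar x'.\,C^-$, with $C^+$ and $C^-$ in PA+UP. Regard $\bar x$ and $\bar x'$ as disjoint tuples of fresh constants. Then $C^+\wedge C^-$ is unsatisfiable, and its common symbols lie in $S$. The interpolant provided by Thm. 1 defines $\lim A$. □

## B Theorem 10: Conjunctions of Literals

**Lemma 19.** *From $e$ one can compute a finite set $\Gamma$ with some elements marked, an element $u_0\in\Gamma$, and maps $\delta_1,\delta_2:\Gamma^2\to\Gamma$, such that the sequence defined by*
$$u_{2n+i}=\delta_i(u_{2n},u_n)\qquad(n\ge0,\ i\in\{1,2\})$$
*has infinitely many marked entries iff $W_e$ is infinite.*

*Proof.* Prefix the machine of Lem. 6 with $e$ increments of counter 1, so that it starts with all counters zero. We simulate it by a finite automaton with a queue. In each step, the automaton removes one letter and appends at most two.

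Between instructions, the queue holds as many letters $j$ as the value of counter $j$, for each $j$, followed by $\#$. An instruction is executed by copying the queue once from front to back. An increment appends $j\#$ on reading $\#$. A decrement omits the first $j$ and records in the state whether there was one. The jump is performed on reading $\#$. Mark the states that belong to instruction 1. The automaton is in a marked state infinitely often iff $W_e$ is infinite.

Now pad every appended word with blanks to length two. On reading a blank, the automaton appends two blanks and keeps its state. Since $\#$ is always in the queue, only finitely many such steps lie between two original steps.

Let $v_0=\#,v_1,v_2,\dots$ be the letters that enter the queue. Step $n$ reads $v_n$ and appends $v_{2n+1}v_{2n+2}$. Let $u_j$ pair $v_j$ with the state after the step that appended it, using the initial state for $u_0$. A pair is marked if its state is. The state before step $n$ is stored in $u_{2n}$, and the letter read is stored in $u_n$. This defines $\delta_1$ and $\delta_2$. □

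*Proof of Theorem 10.* Write $\Gamma=\{1,\dots,K-1\}$. The cell $p(Kj+s)$ will stand for "$u_j=s$", and $p(Kj)$ for "$u_j$ is unmarked". For all $s,s'\in\Gamma$ and $i\in\{1,2\}$, let the table $T$ contain the triple $(s,\,s',\,Ki+\delta_i(s,s'))$. If $\delta_i(s,s')$ is unmarked, let it also contain $(s,s',Ki)$. Consider
$$\begin{aligned}&p(u_0)\ \wedge\ \neg p(Ky)\ \wedge\ 0\le n<y\ \wedge\ (o_1,o_2,o_3)\in T\\&\quad\wedge\ p(2Kn+o_1)\ \wedge\ p(Kn+o_2)\ \wedge\ \neg p(2Kn+o_3).\end{aligned}\tag{3}$$
Membership in $T$ is expressed with local constants $\lambda_\tau$, for $\tau\in T$, by the constraints $\lambda_\tau\ge0$, $\sum_\tau\lambda_\tau=1$ and $\bar o=\sum_\tau\lambda_\tau\tau$. So (3) is a conjunction of the required form.

Let $y$ have the value $b$. For $b\le0$ there are no models, and the width is zero. For $b\ge1$, a set $P$ expands to a model iff it contains $u_0$, omits $Kb$, and is not closed under the rules
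$$2Kn+o_1,\quad Kn+o_2\quad\vdash\quad 2Kn+o_3\qquad(0\le n<b,\ \bar o\in T).$$
This condition mentions finitely many cells, so it also describes the limit. By induction along the recurrence, the least closed set containing $u_0$ is
$$D_b=\{Kj+u_j:0\le j\le2b\}\ \cup\ \{Kj:1\le j\le2b,\ u_j\text{ unmarked}\}.$$

If $u_b$ is unmarked, then $Kb\in D_b$. No closed set contains $u_0$ and omits $Kb$. The limit at $b$ is thus given by $p(u_0)\wedge\neg p(Kb)$, and the width is 2.

If $u_b$ is marked, then $D_b$ omits $Kb$. Being closed, it is outside the limit. Deleting any element other than $u_0$ destroys closedness and gives a set in the limit. The width is then finite and at least $2b$.

The width is therefore bounded iff $W_e$ is finite, and Thm. 5 completes the reduction. □

## C Theorem 12: Unipolar Formulae

### C.1 Lower Bound

Truth of Presburger sentences $\exists\bar y\,\forall\bar u.\,\neg\theta$, with $\theta$ quantifier-free, is NEXPTIME-hard [19]. Given such a sentence, consider
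$$p(c)\wedge\big(0\le c<y_0\ \vee\ \theta(\bar y,\bar u)\big),\qquad S=\{p,y_0,\bar y\}.$$
Fix values $b_0\geq0$ and $\bar b$. If $\theta(\bar b,\bar u)$ has a solution, then $c$ is unconstrained and the width is zero. Otherwise the width is $b_0$. For $b_0<0$ it is zero in both cases. By Thm. 5, a strongest interpolant exists iff the sentence is false.

### C.2 Computing the Limit

Complementing a shared predicate preserves the width, so assume that all shared predicates occur positively. Remove local predicates by Ackermann's reduction, and pass to disjunctive normal form. Split negated equations into two cases. Use fresh local constants to express divisibility literals and to name the arguments of predicates.

This gives exponentially many disjuncts, each of polynomial size and of the form
$$M\bar u\le M'\bar y+\bar v\ \wedge\ \bigwedge_i p_i(\bar x_i),$$
where $\bar y$ are the shared constants, $\bar u$ the local ones, and each $\bar x_i$ is part of $\bar u$. Call atom $i$ *movable* if the cone $\{\bar r:M\bar r\le0\}$ contains a vector with non-zero $\bar x_i$-part. Linear programming decides this. Let $A^-$ result from deleting all movable atoms.

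**Lemma 20.** *The formula $\exists\bar u.\,A^-$ defines $\lim A$. For fixed $\bar y$, its atoms range over finitely many cells.*

*Proof.* A non-empty polyhedron is the sum of a polytope and its recession cone [20]. So for fixed $\bar y$, the arguments of the remaining atoms are bounded. Since $A$ implies $\exists\bar u.\,A^-$, Lem. 3 shows that every structure in the limit satisfies this formula.

Conversely, let $\bar u$ satisfy a disjunct of $A^-$ in $(\bar b,P)$, and let $F$ be finite. For each movable atom $i$ of that disjunct, choose an integer vector $\bar r_i$ of the cone with non-zero $\bar x_i$-part. Put $\bar r=\sum_i\lambda^i\bar r_i$. Each movable part of $\bar r$ is a non-zero polynomial in $\lambda$, so all of them are non-zero for a large integer $\lambda$.

For large $t$, the solution $\bar u+t\bar r$ places every movable atom outside $F$ and leaves the other atoms unchanged. Adding the moved cells to $P$ gives a model of $A$ that agrees with $P$ on $F$. □

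### C.3 Deciding Boundedness

For each disjunct $j$ of $A^-$, project its constraints onto $\bar y$ and the arguments $\bar x$ of its remaining atoms. An existential Presburger formula can be made quantifier-free in exponential time [16, Cor. 3.2]. We thus obtain PA formulae $\eta_j(\bar y,\bar x)$ of exponential size.

At $\bar b$, each solution of some $\eta_j$ names a set of cells, and $P$ is in the limit iff it includes one of these sets. The relevant cells are exactly the members of the inclusion-minimal such sets. Indeed, deleting a cell from a minimal set leaves the limit. Conversely, if deleting a cell from $P$ leaves the limit, that cell belongs to every minimal set included in $P$.

Let $\mu_j(\bar y,\bar x)$ state that $\eta_j$ holds and names a minimal set. Non-minimality is a disjunction over all disjuncts $j'$ and all predicate-preserving maps from the atoms of $j'$ to those of $j$. Each case states that the selected arguments satisfy $\eta_{j'}$ and omit some cell named by $\bar x$. If $A$ has $k$ predicate atoms, there are at most $k^k$ maps for each $j'$. So the $\mu_j$ are PA formulae computable in exponential time.

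Each solution of $\mu_j$ is a tuple of at most $k$ relevant cells, and each relevant cell occurs in some solution. Hence the width is unbounded iff, for some $j$, the number of solutions of $\mu_j(\bar b,\cdot)$ is unbounded in $\bar b$.

It remains to test this in NP, measured in the size of $\mu_j$. Guess a disjunct of a disjunctive normal form of $\mu_j$, and express its divisibility literals with fresh variables. There are finitely many guesses, so it suffices to test the resulting polyhedron $Q$. Let $C$ be its recession cone.

We claim that the integer points of $Q$ have unboundedly many $\bar x$-parts per $\bar y$-part iff the following hold:

- $Q$ has an integer point $\bar q$;
- $C$ contains vectors $\bar r,\bar r'$ with equal $\bar y$-parts and different $\bar x$-parts.

If they hold, scale $\bar r$ and $\bar r'$ by a common factor to be integral, which is possible after choosing them rational. The points $\bar q+i\bar r+(n-i)\bar r'$, for $0\le i\le n$, give $n+1$ different $\bar x$-parts with one $\bar y$-part.

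If there is no such pair of vectors, then on the linear space $C-C$ the $\bar x$-part is a linear function $\Lambda$ of the $\bar y$-part. Extend $\Lambda$ linearly to all $\bar y$. The map $\bar x-\Lambda\bar y$ vanishes on $C$, so it is bounded on $Q$. This bounds the number of integer $\bar x$-parts uniformly and proves the claim.

Both conditions can be checked in NP [20]. Unbounded width is therefore in NEXPTIME, and Thm. 5 gives the upper bound. □

## D Theorem 15(iii): Uniform Interpolation without Full Second-Order Arithmetic

Assume $V=L[r]$, with $r$ Cohen-generic over $L$. We identify reals with subsets of $\mathbb N$. Let $\mathbb P$ be the forcing that adds $\aleph_1$ Cohen reals, and let $V[G]$ be a $\mathbb P$-generic extension.

We use the product lemma and two standard properties of $\mathbb P$ [9]. It has the countable chain condition, so all models below have the same $\omega_1$ and the same $\mathbb P$. It is also weakly homogeneous, so the empty condition decides every statement about ground-model objects.

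**The logic.** For an SPA formula $\theta$, define in $V$
$$\theta^\circ=\{M:\ \mathbb P\text{ forces that }M\text{ satisfies }\theta\}.$$
By homogeneity, $\theta^\circ$ consists of the structures of $V$ that satisfy $\theta$ when it is evaluated in $V[G]$. Let $\mathcal L^\circ$ consist of all classes $\theta^\circ$.

The map $\theta\mapsto\theta^\circ$ fixes PA+UP formulae and commutes with the Boolean connectives and with enlarging the vocabulary. It also commutes with substitution, because the relation that $\psi^\circ$ defines in a structure $M\in V$ is the relation that $\psi$ defines in $M$ within $V[G]$. So $\mathcal L^\circ$ is a logic.

**A transfer principle.** Call a real $x\in V[G]$ *good* if it is Cohen-generic over $L$ and $V[G]$ is a $\mathbb P$-generic extension of $L[x]$. The product lemma gives three facts.

(a) Every finite modification of $r$ is good.

(b) Let $r_0$ be the sequence of even-indexed bits of $r$. Every finite modification $x$ of $r_0$ is good, because the odd-indexed bits can be absorbed into $\mathbb P$. These bits form a real of $V$ outside $L[x]$.

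(c) Every structure in $V[G]$ lies in $L[x]$ for some good $x$. Indeed, it is coded by a real, which by the chain condition lies in $L[r,G{\restriction}\alpha]$ for some $\alpha<\omega_1$. The pair $(r,G{\restriction}\alpha)$ amounts to one Cohen real, and the remaining coordinates form a copy of $\mathbb P$.

**Lemma 21.** *Let $x$ be good and let $\tau\in L$ be a name for Cohen forcing. Suppose that $\tau[x]$ is a structure satisfying $\theta$ in $V[G]$. Then $x$ has a finite initial segment $s$ such that $\tau[x']$ is a structure satisfying $\theta$ in $V[G]$ for every good $x'$ extending $s$.*

*Proof.* By homogeneity, $L[x]$ satisfies "$\mathbb P$ forces that $\tau[x]$ is a structure satisfying $\theta$". Some initial segment $s$ of $x$ forces this over $L$. The same statement then holds of $\tau[x']$ in $L[x']$, and $V[G]$ is a $\mathbb P$-generic extension of $L[x']$. □

**Uniform interpolation.** Suppose that an SPA formula $\chi$ has a model in $V[G]$. By (c), this model has the form $\tau[x]$ with $x$ good. By (a) and Lem. 21, we may replace $x$ by a finite modification of $r$. This gives a model lying in $V$, so $\chi^\circ$ is non-empty.

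Applying this to $\chi=\theta\wedge\neg\psi$, we see that $\theta^\circ\Rightarrow\psi^\circ$ holds in $V$ iff $\theta\Rightarrow\psi$ holds in $V[G]$. In $V[G]$, the formula $\exists U.\,\theta$ is a uniform interpolant of $\theta$ in SPA. Hence $(\exists U.\,\theta)^\circ$ is a uniform interpolant of $\theta^\circ$ in $\mathcal L^\circ$.

**The missing formula.** The relation $q\in L[p]$ is $\Sigma^1_2$ [9], so
$$\exists q.\ q\notin L[p]$$
is $\Sigma^1_3$. In $V$, it is false of $r$. By (b), it is true of every finite modification of $r_0$.

Suppose that it defined the class $\theta^\circ$. Then $r$ satisfies $\neg\theta$ in $V[G]$. By (b) and Lem. 21, applied to the canonical name for the Cohen real, some finite modification of $r_0$ also satisfies $\neg\theta$ in $V[G]$. That modification lies outside $\theta^\circ$, a contradiction. □
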